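# Additive Gaussian Process Bandits Have Regret Θ(D√T), Even When the Decomposition Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive Gaussian process priors are a standard way to make Bayesian optimisation feasible in $D$ dimensions. Existing regret bounds for these priors require the decomposition to be known, and they exceed $D\sqrt T$ by a power of $\log T$ or of $T$. We determine the optimal Bayesian regret up to a constant factor. For smooth stationary kernels, groups of bounded size and a fixed noise level, it is of order $\min\{\sqrt D\,T,\ D\sqrt T\}$ for every $D$ and $T$. The lower bound holds for algorithms that know the decomposition and the kernels. The upper bound is attained by a polynomial time algorithm that knows neither, and it contains no logarithm of $T$ or $D$. The algorithm does not estimate the decomposition. Instead, coordinates in the same group pass short messages to one another through the objective function.

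## 1 Introduction

Bayesian optimisation models an expensive function $f$ as a Gaussian process (GP) and seeks its maximum from noisy evaluations. Without further structure, the known guarantees deteriorate exponentially with the dimension $D$. Kandasamy, Schneider and Póczos (2015) proposed to model $f$ as a sum of GPs on disjoint groups of at most $d$ coordinates. For a known decomposition, their main theorem asserts that the algorithm Add-GP-UCB has regret $O(\sqrt{D\gamma_TT\log T})$, where the maximum information gain $\gamma_T$ is at most linear in $D$. They later reported an error in the proof. The rate itself holds for GP-UCB run on the additive kernel.

Two obstacles separate this rate from the optimal one. **The first is that information gain overstates the difficulty.** It measures the cost of learning $f$ everywhere, although only a few points in each group compete for the maximum. **The second is that the decomposition is rarely known.** Testing every pair of coordinates for an interaction costs a factor $\log D$, and a random interaction can be arbitrarily weak.

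**Our contributions** are as follows.

1. We give an algorithm, Add-Relay, with expected regret $O(D\sqrt T)$ for all $D$ and $T$. It needs neither the decomposition nor the kernels. The result covers the squared exponential (SE) kernel and all Matérn kernels with $\nu>2$, the two families for which Kandasamy et al. give rates.
2. We prove a matching lower bound for algorithms that are given the decomposition and the kernels. At a fixed noise level, this knowledge is therefore worth at most a constant factor, at every horizon.
3. We prove tail bounds for the size and diameter of the near-optimal set of a GP. They take the place of $\gamma_T$ in the analysis.

## 2 Related Work

Regret bounds in terms of $\gamma_T$ are due to Srinivas et al. (2010), and Vakili et al. (2021) sharpened the estimates of $\gamma_T$. For additive models, Mutný and Krause (2018) gave a polynomial time no-regret method for known disjoint groups. Rolland et al. (2018) and Bardou et al. (2023) consider overlapping groups. Cai and Pu (2022) find the minimax regret, up to logarithms, for sums of univariate Hölder functions.

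| Result | Decomposition | SE | Matérn, $\nu>2$ |
|---|---|---|---|
| Rate stated by Kandasamy et al. | known | $D\sqrt T(\log T)^{1+d/2}$ | $DT^{\frac{\nu+d(d+1)}{2\nu+d(d+1)}}\log T$ |
| GP-UCB with the bounds of Vakili et al. | known | $D\sqrt T(\log T)^{1+d/2}$ | $DT^{\frac{\nu+d}{2\nu+d}}\,\mathrm{polylog}\,T$ |
| **Theorem 4** | **unknown** | $D\sqrt T$ | $D\sqrt T$ |
| **Theorem 5** (lower bound, $T\ge D$) | known | $D\sqrt T$ | $D\sqrt T$ |

*Table 1. Cumulative regret for fixed $d$ and noise level. The first two rows hold with high probability and omit factors of $\log D$. The last two hold in expectation.*

The closest analysis is that of Scarlett (2018), who proved bounds $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ in one dimension. In fixed dimension, Iwazaki (2025) obtained $O(\sqrt T\log T)$ for GP-UCB with the SE kernel, and $\tilde O(\sqrt T)$ for Matérn kernels with $2\nu+d\le\nu^2$. Takeno and Iwazaki (2026) carried this type of analysis over to Thompson sampling. These results concern a single low-dimensional function.

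Unknown decompositions are usually fitted by likelihood, without a regret guarantee (Gardner et al., 2017). Ziomek and Bou-Ammar (2023) draw them at random and obtain a bound that contains a cumulative model mismatch. Tyagi et al. (2016) recover pairwise interactions from point queries, at a cost that includes powers of $\log D$.

We borrow several ideas:

- Elimination on refining grids follows de Freitas et al. (2012) and Scarlett (2018). Our lower bound extends Scarlett's translation argument.
- Confidence levels that depend on the distance to the final accuracy appear in Auer and Ortner (2010).
- Our comparison step combines simultaneous perturbation (Spall, 1992) with Owen's (1972) formula for the Shapley value.
- Our messages are read from randomised mixed differences, akin to those of Tyagi et al. Signalling through rewards is familiar from multi-player bandits (Boursier and Perchet, 2019).

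Section 3 sets up the problem. Section 4 gives the algorithm and the theorems. The proofs are in Appendices A and B.

## 3 Problem Statement & Set up

At time $t$ the learner chooses $x_t\in[0,1]^D$ and observes $y_t=f(x_t)+\epsilon_t$. The $\epsilon_t\sim\mathcal N(0,\eta^2)$ are independent and $\eta>0$. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. The simple regret is $S_T=\max f-\max_{t\le T}f(x_t)\le R_T/T$. Expectations are over $f$, the noise and the learner's randomisation.

**The additive prior.** Let $G_1,\dots,G_M$ be disjoint nonempty sets of coordinates, each of size at most $d$, and let $x^{(j)}$ be the restriction of $x$ to $G_j$. We assume
$$f(x)=\frac1{\sqrt M}\sum_{j=1}^Mf^{(j)}(x^{(j)}),\qquad f^{(j)}\sim\mathcal{GP}(0,\kappa^{(j)})\ \text{independent},\quad \kappa^{(j)}(x,x)=1.$$
Thus $f(x)$ has unit variance, as in Kandasamy et al. Other amplitudes follow by rescaling $\eta$. We state the bounds in terms of $M$. Always $M\le D$, and $M\ge D/d$ when the groups cover all coordinates, which is the case described in the abstract and Table 1.

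**Assumption 1.** The $\kappa^{(j)}$ belong to a fixed finite family $\mathcal K$ of kernels of the form
$$\kappa(x,x')=\int_{\mathbb R^k}e^{iu\cdot(x-x')}\mathsf s(u)\,du,\qquad k\le d,$$
where $\mathsf s$ is an even probability density with a finite moment of some order greater than $4$.

SE kernels and Matérn kernels with $\nu>2$ qualify, with any bandwidths. The learner is told only $D,d,M$ and $\eta$. The positive constants $c,C$ depend only on $d$ and $\mathcal K$ and may change from line to line. The constants $C_q$ may also depend on $q$. Diameters are taken in $\|\cdot\|_\infty$.

A natural plan is to learn the decomposition first. However, pairwise tests with a union bound use on the order of $D\log D$ uniformly random queries, each with regret of order $\sqrt D$. This exceeds $D\sqrt T$ when $T\ll D\log^2D$. Moreover, the prior gives no lower bound on the strength of an interaction. Our algorithm avoids the union bound and tolerates failure in a small fraction of the groups.

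## 4 Algorithm

We treat each coordinate as an agent that chooses its own entry of the query. The other members of its group are its *partners*. An agent does not learn which coordinates these are. It learns only what they say, and the length of a message does not grow with $D$.

We multiply all observations by $\sqrt M$. The learner then sees $F=\sum_jf^{(j)}$ with noise of standard deviation $\bar\eta=\eta\sqrt M$. For a horizon $T$, put
$$\alpha=\frac1{6d},\qquad\omega=\frac\alpha{48},\qquad U^*=\min\Big\{\frac{\sqrt T}{\bar\eta},\ \Big(\frac TM\Big)^{1/2+\omega}\Big\}.$$
If $U^*<4$, the algorithm plays arbitrarily. Otherwise let $L=\lfloor\log_4U^*\rfloor$ and $U=4^L$. The target accuracy in each group is $1/U$.

### 4.1 Inference without the Decomposition

Two subroutines are run by all coordinates at once. Each repetition queries two points $X,X'$ and records the difference $Y$ of the two observations. All random draws are fresh in each repetition.

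**Compare.** Each coordinate $a$ supplies values $v_a^0,v_a^1\in[0,1]$. In each of $n$ repetitions:

1. Draw a node $p$ of the $d$-point Gauss–Legendre rule on $[0,1]$, with probability equal to its weight.
2. Given $p$, draw independent Bernoulli($p$) variables $\beta_a,\beta_a'$ for all $a$.
3. Set $X_a=v_a^{\beta_a}$ and $X_a'=v_a^{\beta'_a}$.

The *credit* $\hat c_a$ is the average of $Y(\beta_a-p)/(p(1-p))$. The credits of group $j$ sum to an unbiased estimate of $f^{(j)}(v^1)-f^{(j)}(v^0)$.

**Exchange.** Let $\Gamma$ be the set of multiples of $1/(dU)$ in $[-U,U]$, and let $\Lambda=\{1,\dots,U^2\}\times\Gamma$. Each coordinate supplies a *message* $\mu_a\in\Lambda$. Put
$$\theta=U^{-\alpha/8},\qquad Q=16/\alpha,\qquad N=\lceil(\bar\eta^2+M)\theta^{-4}\rceil.$$
In each of $N$ repetitions:

1. Draw independent uniform variables $\xi(\mu)\in[0,1]$, one for each $\mu\in\Lambda$.
2. Make each coordinate a *speaker* or a *listener* by an independent fair coin.
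3. A speaker sets $X_a=X_a'=\xi(\mu_a)$. A listener draws $X_a,X_a'$ independently and uniformly from $[0,1]$.

For $\mu\in\Lambda$ and $1\le m\le Q$, let $Z_{a\mu m}$ be the average of
$$4\cdot\mathbf 1\{a\text{ listens}\}\;Y\cos(\pi X_a)\cos(\pi m\,\xi(\mu)).$$
Coordinate $a$ *hears* $\mu$ if $\max_m|Z_{a\mu m}|>\theta$. With high probability it hears exactly its partners' messages, however many other coordinates send the same ones.

### 4.2 The Add-Relay Algorithm

Let $\chi(z)=\sin^2(\pi z/2)$, applied coordinatewise, and let $\chi^{-1}$ be its inverse on $[0,1]$. With $h_l=2^{-l}$, define in dimension $k$
$$\mathcal G_l=\{\chi(ih_l):0\le i\le2^l\}^k,\qquad\rho(x,x')=\|\chi^{-1}(x)-\chi^{-1}(x')\|_\infty.$$
Note that $\|x-x'\|_\infty\le2\rho(x,x')$. These nested Chebyshev grids let us treat interior and boundary maxima alike. For $0\le l\le L$ set
$$W_l=4^{L-l}=Uh_l^2,\qquad\lambda_l=W_l^{\alpha/(2d+6)},\qquad K_l=2^dW_l^{1-\alpha},\qquad r_l=h_lW_l,$$
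and for $l\ge1$ set
$$J_l=\lfloor3^dK_{l-1}\rfloor,\qquad n_l=\big\lceil(\bar\eta^2+M\min\{1,r_l^2\})\,h_l^{-4}\big\rceil.$$

**Algorithm 1 (Add-Relay).** Each coordinate $a$ keeps its own lists, in lexicographic order. The run stops after $T$ queries.

- Draw $\mathrm{tag}_a$ uniformly from $\{1,\dots,U^2\}$, independently for each $a$. Run Exchange with the messages $(\mathrm{tag}_a,0)$.
- Let $k_a-1$ be the number of messages that $a$ hears, and let $o_a-1$ be the number of those whose tag is smaller than $\mathrm{tag}_a$. If $k_a>d$, reset $k_a=o_a=1$. Put $\mathcal S_0=\{0,1\}^{k_a}$.
- For $l=1,\dots,L$:
  1. The *candidates* are the points of $\mathcal G_l$ within $\rho$-distance $h_l$ of $\mathcal S_{l-1}$. List them as $z_1,\dots,z_{J_l}$, padding with copies of $z_1$ whose scores are ignored.
  2. For $i=1,\dots,J_l$:
     - Run Compare with $n_l$ repetitions, where $v_a^0,v_a^1$ are the $o_a$-th entries of $z_1,z_i$.
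     - Round $\hat c_a$ to the nearest $\bar c_a\in\Gamma$ and run Exchange with the messages $(\mathrm{tag}_a,\bar c_a)$.
     - The *score* of $z_i$ is $\bar c_a$ plus the second entries of the messages heard.
  3. Let $\mathcal S_l$ consist of the candidates whose score is within $3\lambda_lh_l^2$ of the highest.
  4. If $|\mathcal S_l|>K_l$ or $\operatorname{diam}\mathcal S_l>r_l$, *collapse* $\mathcal S_l$ to its first point.
- In all remaining rounds, play the $o_a$-th entry of the first point of $\mathcal S_L$.

Whatever is observed, every coordinate has $|\mathcal S_l|\le K_l$ and $\operatorname{diam}\mathcal S_l\le r_l$ after step 4. So level $l$ has at most $J_l$ candidates, and their diameter is at most
$$r_{l-1}+4h_l\le12r_l.\tag{1}$$
If the horizon is unknown, we run the algorithm afresh with horizons $1,2,4,\dots$.

### 4.3 Main Theoretical Results

We first quantify the difficulty of a single group and then bound the regret. For a component $g$ on $[0,1]^k$, write $\Delta=\max g-g$. Let $B$ be the largest of
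$$1,\quad\sup|g|,\quad\sup\sum_a|\partial_ag|,\quad\sup\sum_{a,b}|\partial_{ab}g|,\quad\sup\sum_{a,b}|\partial_{ab}(g\circ\chi)|.$$

**Definition 2 (Near-optimal set).** For $l\ge0$ and $\lambda\ge1$, let $\mathcal N(l,\lambda)=\{x\in\mathcal G_l:\Delta(x)\le\lambda h_l^2\}$ if $B\le\lambda$, and let $\mathcal N(l,\lambda)=\emptyset$ otherwise.

**Theorem 3.** *Let $g\sim\mathcal{GP}(0,\kappa)$ with $\kappa\in\mathcal K$. For all $l\ge0$, $\lambda\ge1$, $r>0$ and $K\ge1$,*
$$\mathbb P\big(\operatorname{diam}\mathcal N(l,\lambda)>r\big)\le C\lambda^{d+1}\frac{h_l^2}{r^2},\qquad\mathbb P\big(|\mathcal N(l,\lambda)|>K\big)\le C\lambda^{d+1}K^{-1-1/(2d)}.$$

The exponent of $K$ is strictly below $-1$. This allows caps $K_l$ for which both the sampling cost and the cost of a collapse decay geometrically in $L-l$. Summing over levels then produces no logarithm.

**Theorem 4 (Upper bound).** *Under Assumption 1, for every $D,M,T\ge1$, every $\eta>0$ and every decomposition, Add-Relay satisfies*
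$$\mathbb ER_T\le C\min\Big\{\sqrt M\,T,\ \ M\sqrt T\,\big(\eta+(M/T)^\omega\big)\Big\},\qquad\omega=\frac1{288d}.$$
*This holds whether or not $T$ is known. In particular,*
$$\mathbb ER_T\le C(1+\eta)D\sqrt T\qquad\text{and}\qquad\mathbb ES_T\le C(1+\eta)D/\sqrt T.$$

**Theorem 5 (Lower bound).** *Under Assumption 1, every algorithm, even one that knows the decomposition, the kernels and $T$, satisfies*
$$\mathbb ER_T\ge c\min\{\sqrt M\,T,\ \eta M\sqrt T\}.$$

**Corollary 6.** *Fix $\eta_0>0$. Uniformly over $D,M,T\ge1$ and $\eta\ge\eta_0$, the optimal expected regret is $\Theta(\min\{\sqrt M\,T,\ \eta M\sqrt T\})$, whether the decomposition is known or unknown.*

To obtain the corollary and the last display of Theorem 4, use $(M/T)^\omega\le1$ when $T\ge M$, and $\sqrt M\,T\le M\sqrt T$ when $T<M$. For arbitrarily small $\eta$, the two theorems still match once $T\ge M\eta^{-1/\omega}$. Coordinates that belong to no group do not enter the first bound of Theorem 4.

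Kandasamy et al. state their theorem with high probability. By Markov's inequality, Theorem 4 gives $R_T\le C(1+\eta)D\sqrt T/\delta$ with probability at least $1-\delta$. Assigning failure probability proportional to $(i+1)^{-5/4}$ to $T=2^i$ gives the bound for all $T$ simultaneously, with an extra factor $(\log4T)^{5/4}$. For fixed $\delta$, this still improves on the first two rows of Table 1 for every $d$. The dependence on $1/\delta$, however, is linear where theirs is logarithmic.

### 4.4 Practical Considerations

**Computation.** Add-Relay maximises no acquisition function and inverts no kernel matrix. Its cost is dominated by the statistics $Z_{a\mu m}$, which take $O(DU^4)=O(DT^3)$ operations per query. The exponents do not depend on $d$.

**Constants.** The parameters are chosen to keep the proof short. The constant $C$ grows rapidly with $d$, and we do not track it. The algorithm serves to identify the optimal rate, and we make no empirical claim for it.

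## 5 Conclusion

**Summary.** At a fixed noise level, smooth additive GP bandits with groups of bounded size have optimal Bayesian regret of order $\min\{\sqrt D\,T,\ D\sqrt T\}$. The information gain and the logarithms in earlier bounds can be removed, as can the assumption that the decomposition is known.

**Future Work.** Our bounds do not match when $\eta\to0$ and $T/M$ is moderate. We also leave open whether the same rate holds with logarithmic dependence on $1/\delta$, and whether it holds for overlapping groups.

## Appendix A: Auxiliary Material

Throughout, $g$ is one component, with kernel $\kappa\in\mathcal K$ in dimension $k$. We write $B_j$ for the value of $B$ when $g=f^{(j)}$.

### A.1 Properties of a Component

**Lemma 7.**

1. *The process $g$ has a $C^2$ version on $\mathbb R^k$, and $\mathbb EB^q\le C_q$ for all $q\ge1$.*
2. *Every subvector of $\nabla g(x)$ has a density bounded by $C$. Also, $1-\kappa(x,x')\ge c\|x-x'\|_2^2$ on $[-1,2]^k$.*
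3. *For coordinates $a\ne b$, let $I_{abm}=\int_{[0,1]^k}g(x)\cos(\pi x_a)\cos(\pi mx_b)\,dx$. The vector $(I_{abm})_{m=1}^Q$ has a density bounded by $C$.*

*Proof.* (1) By the moment condition, the increments of the second mean-square derivatives have variance $O(\|x-x'\|^\varepsilon)$ for some $\varepsilon>0$. A Gaussian process with this property has a $C^2$ version (Adler and Taylor, 2007, §1.4). By Fernique's theorem, its $C^2$ norm on a cube has all moments.

(2) The gradient has covariance $\int uu^\top\mathsf s(u)\,du$. This matrix is positive definite because $\mathsf s$ is a density. It is also the Hessian at $0$ of the function $z\mapsto1-\kappa(z,0)=\int(1-\cos u\cdot z)\mathsf s(u)\,du$, which is positive for $z\neq0$. Taylor's theorem and compactness give the inequality.

(3) A nontrivial linear combination of the $I_{abm}$ equals $\int g\varphi$ for a nonzero compactly supported $\varphi$. Its variance is $\int|\hat\varphi|^2\mathsf s$. This is positive, since the analytic function $\hat\varphi$ vanishes only on a null set. So the Gaussian vector is nondegenerate. ∎

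Call $w$ a *mixture* of $x$ and $x'$ if $w_a\in\{x_a,x_a'\}$ for every $a$.

**Lemma 8.** *For $x,x'\in[0,1]^k$ and any mixture $w$ of them,*
$$\big|\sqrt{\Delta(x)}-\sqrt{\Delta(x')}\big|\le\sqrt B\,\rho(x,x'),\tag{2}$$
$$\Delta(w)\le\Delta(x)+\Delta(x')+B\|x-x'\|_\infty^2.\tag{3}$$

*Proof.* Inequality (2) is a form of Glaeser's inequality. Let $z=\chi^{-1}(x)$, $z'=\chi^{-1}(x')$ and $\phi(t)=\Delta(\chi(z+t(z'-z)))$. Then $\phi\ge0$ on all of $\mathbb R$, and $|\phi''|\le A:=B\rho(x,x')^2$. Hence $0\le\phi(t)+u\phi'(t)+Au^2/2$ for all $u$, which gives $\phi'^2\le2A\phi$. So $\sqrt{\phi+\varepsilon}$ is $\sqrt A$-Lipschitz for every $\varepsilon>0$, and (2) follows.

For (3), let $w'=x+x'-w$, which is also a mixture. Put $e=w-x$ and $e'=w'-x$. Then
$$g(x)+g(x')-g(w)-g(w')=\int_0^1\!\!\int_0^1e^\top\nabla^2g(x+se+te')\,e'\,ds\,dt\le B\|x-x'\|_\infty^2.$$
The left side equals $\Delta(w)+\Delta(w')-\Delta(x)-\Delta(x')$, and $\Delta(w')\ge0$. ∎

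### A.2 Interference from the Other Groups

For a given call of a subroutine, let $\mathcal F$ be the $\sigma$-field generated by the components and everything that happened before the call.

**Lemma 9.** *Let $q\ge2$. Every credit computed at level $l$, and every Exchange statistic, satisfies*
$$\big\|\hat c_a-\mathbb E[\hat c_a\mid\mathcal F]\big\|_q\le C_qh_l^2,\qquad\big\|Z_{a\mu m}-\mathbb E[Z_{a\mu m}\mid\mathcal F]\big\|_q\le C_q\theta^2.$$

*Proof.* We use the Marcinkiewicz–Zygmund inequality in the form $\|\sum_iV_i\|_q^2\le C_q\sum_i\|V_i\|_q^2$ for independent centred $V_i$.

Consider one repetition. Let $\Xi=p$ in Compare, and let $\Xi$ consist of $\xi$ and the roles in Exchange. Given $(\mathcal F,\Xi)$, the entries of $X$ and $X'$ are independent, and $X_a,X_a'$ have the same law. Moreover $\|X-X'\|_\infty\le r$, where $r=1$ in Exchange and, by (1), $r=\min\{1,12r_l\}$ in Compare.

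Thus, given $(\mathcal F,\Xi)$, the variable $Y$ is Gaussian noise plus $M$ independent centred terms, the $j$-th of which is bounded by $B_jr$. Therefore
$$\mathbb E[|Y|^q\mid\mathcal F]^{2/q}\le C_q\Big(\bar\eta^2+r^2\sum_jB_j^2\Big).$$
Given $\mathcal F$, each statistic is an average of $n$ independent terms, each bounded in absolute value by $C|Y|$ for its own repetition. Apply the inequality again, conditionally on $\mathcal F$. Then use $\|\sum_jB_j^2\|_{q/2}\le C_qM$. The squared $L^q$ norm of the deviation is at most $C_q(\bar\eta^2+Mr^2)/n$. Substituting $n=n_l$ or $n=N$ gives the claim. ∎

## Appendix B: Proofs of the Results in Section 4.3

### B.1 Bounding the Near-Optimal Set: Proof of Theorem 3

Write $h=h_l$ and $\mathcal N=\mathcal N(l,\lambda)$. Give each index $i\in\{0,\dots,2^l\}$ the *depth* $i^\circ=\min\{i,2^l-i\}$ and the weight
$$w(i)=h+(1+i^\circ)^{-2}.$$
Then $\sum_iw(i)\le6$. For a grid point $x$ with indices $i_1,\dots,i_k$, put $w(x)=\prod_aw(i_a)$.

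**Near-optimal points have small gradient.** Suppose $x\in\mathcal N$ and $i_a^\circ\ge1$. Since $\chi(z)\ge z^2$ and $\chi(1-z)=1-\chi(z)$ on $[0,1]$, we can move $x_a$ by $t=\min\{h,(i_a^\circ h)^2\}$ in either direction without leaving $[0,1]$. Taylor's theorem gives $t|\partial_ag(x)|-\lambda t^2/2\le\Delta(x)\le\lambda h^2$. Hence
$$|\partial_ag(x)|\le\lambda\big(\max\{h,(i_a^\circ)^{-2}\}+h/2\big)\le4\lambda w(i_a).$$
Let $E_x$ be the event that $|\partial_ag(x)|\le4\lambda w(i_a)$ for all $a$ with $i_a^\circ\ge1$. Indices of depth zero have weight at least one. Lemma 7(2) therefore gives
$$\mathbb P(x\in\mathcal N)\le\mathbb P(E_x)\le C\lambda^dw(x).\tag{4}$$

**Distant ties are rare.** Write $g=\zeta\,\kappa(\cdot,x)+g^\perp$ with $\zeta=g(x)$. The standard normal variable $\zeta$ is independent of $g^\perp$. The gradient of $\kappa(\cdot,x)$ vanishes at $x$, so $E_x$ is determined by $g^\perp$.

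Suppose some grid point is farther than $r$ from $x$; otherwise (5) below is trivial. Taking maxima over all such grid points $x'$, define
$$\Psi=\max_{x'}\,[g(x')-g(x)]=\max_{x'}\,\big[g^\perp(x')-\zeta(1-\kappa(x',x))\big].$$
If $x$ and one of these $x'$ both lie in $\mathcal N$, then $|\Psi|\le\lambda h^2$. By Lemma 7(2), $\Psi$ decreases in $\zeta$ at rate at least $cr^2$. Given $g^\perp$, this confines $\zeta$ to an interval of length at most $2\lambda h^2/(cr^2)$. Hence
$$\mathbb P\big(x\in\mathcal N,\ \exists x'\in\mathcal N:\|x-x'\|_\infty>r\big)\le C\lambda^{d+1}w(x)\,h^2/r^2.\tag{5}$$
Summing over $x$ proves the first inequality of the theorem.

**Counting.** Let $H\ge1$. Call an index *intermediate* if $H<i^\circ<1/(Hh)$. There are at most $2/(Hh)$ such indices, so their total weight is at most
$$\frac2H+2\sum_{n>H}(1+n)^{-2}\le\frac4H.$$
Call $x\in\mathcal N$ *exceptional* if it has an intermediate index, or if some point of $\mathcal N$ is farther than $Hh$ from it. By (4) and (5), the expected number of exceptional points is at most $C\lambda^{d+1}/H$.

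The other points of $\mathcal N$ lie in a cube of side $Hh$. We count their possible values in one coordinate.

- At most $2(H+1)$ indices have depth at most $H$.
- Indices of depth at least $1/(Hh)$ have $ih\in[1/H,1-1/H]$, where $\chi'\ge1/H$. Their grid values are $h/H$-separated, so at most $H^2+1$ of them fit in an interval of length $Hh$.

So at most $(6H^2)^d$ points of $\mathcal N$ are not exceptional.

For $K\ge2\cdot6^d$, choose $H$ with $2(6H^2)^d=K$. If $|\mathcal N|>K$, then more than $K/2$ points are exceptional. By Markov's inequality this has probability at most
$$\frac{C\lambda^{d+1}}{HK}\le C\lambda^{d+1}K^{-1-1/(2d)}.$$
For smaller $K$, the bound holds after enlarging $C$. ∎

### B.2 Rates for Add-Relay

Assume $U^*\ge4$. For the analysis we let the algorithm complete all $L$ levels, and we charge regret only for its first $T$ queries. Fix a group $G$ with component $g$. For $x\in[0,1]^D$, we write $g(x)$ and $\Delta(x)$ for the values at the restriction of $x$ to $G$. The number of calls of Exchange is
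$$1+\sum_{l=1}^LJ_l\le CU^{1-\alpha}.\tag{6}$$
We need one lemma for each subroutine.

**Lemma 10.** *In any call of Compare, the means $c_a=\mathbb E[\hat c_a\mid\mathcal F]$ satisfy $|c_a|\le B$ for $a\in G$, and $\sum_{a\in G}c_a=g(v^1)-g(v^0)$.*

*Proof.* Condition on $\mathcal F$ and $p$. Every term of $Y$ other than $g(X)$ is independent of $\beta_a$. So one repetition has conditional mean
$$\mathbb E\Big[g(X)\frac{\beta_a-p}{p(1-p)}\Big]=\mathbb E[g(X)\mid\beta_a=1]-\mathbb E[g(X)\mid\beta_a=0],$$
which is at most $B$ in absolute value.

The sum $\sum_{a\in G}(\beta_a-p)/(p(1-p))$ is the derivative in $p$ of the log-probability of $(\beta_a)_{a\in G}$. Hence these means add up to $\Phi'(p)$, where $\Phi(p)=\mathbb E[g(X)\mid\mathcal F,p]$ is a polynomial of degree at most $d$. The Gauss–Legendre rule integrates $\Phi'$ exactly. Averaging over $p$ gives $\Phi(1)-\Phi(0)=g(v^1)-g(v^0)$. ∎

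**Lemma 11.** *Let $\mathcal E$ be the event that the tags in $G$ are distinct and that, in every call of Exchange, each $a\in G$ hears exactly the messages of its partners. Then $\mathbb P(\mathcal E^c)\le CU^{-2}$.*

*Proof.* Two tags in $G$ coincide with probability at most $d^2U^{-2}$. Suppose the tags are distinct. Then the messages within $G$ are distinct in every call.

We compute $\mathbb E[Z_{a\mu m}\mid\mathcal F]$ for $a\in G$. Condition on the roles, with $a$ listening. The variable $\cos(\pi X_a)$ has mean zero. It is independent of $\xi$, $X'$, the noise and the other entries of $X$, taken jointly. So only the term $g(X)$ of $Y$ contributes.

The entries $(X_b)_{b\in G}$ are independent and uniform, because the speakers in $G$ have distinct messages. If a partner $b$ speaks and $\mu_b=\mu$, then $\xi(\mu)=X_b$. Otherwise $\xi(\mu)$ is independent of these entries, and $\cos(\pi m\xi(\mu))$ has mean zero. The event that $a$ listens and $b$ speaks has probability $1/4$. Hence
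$$\mathbb E[Z_{a\mu m}\mid\mathcal F]=\begin{cases}I_{abm}&\text{if }\mu=\mu_b\text{ for a partner }b,\\0&\text{otherwise.}\end{cases}$$

Therefore $\mathcal E$ holds if the tags are distinct and both of the following hold.

- For all $a\ne b$ in $G$, $\max_m|I_{abm}|>2\theta$. By Lemma 7(3), this fails with probability at most $C\theta^Q=CU^{-2}$.
- In every call, each $Z_{a\mu m}$ with $a\in G$ is within $\theta$ of its conditional mean. By (6) and $|\Lambda|\le3dU^4$, there are at most $CU^5$ such statistics. By Lemma 9 with $q=56/\alpha$, each fails with probability at most $C\theta^q=CU^{-7}$. ∎

#### B.2.1 Proof of Theorem 4

Let $R^G=\sum_{t\le T}\Delta(x_t)$, so that $R_T=M^{-1/2}\sum_jR^{G_j}$. We will show that
$$\mathbb ER^G\le C\big(\bar\eta^2U+MU^{1-\alpha/12}+T/U\big).\tag{7}$$

**Step 1: Communication.** Each query costs at most $2B$. By (6), the Exchange queries cost in expectation at most
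$$CNU^{1-\alpha}\le C(\bar\eta^2+M)U^{1-\alpha/2}.$$
By Lemma 11 and the Cauchy–Schwarz inequality,
$$\mathbb E[R^G\mathbf 1_{\mathcal E^c}]\le2T\,\mathbb E[B\mathbf 1_{\mathcal E^c}]\le CT/U.$$
Both bounds are within (7). From now on we work on $\mathcal E$, and "query" means a query outside Exchange.

On $\mathcal E$, every $a\in G$ has $k_a=|G|$, and the ranks $o_a$ enumerate $G$. By induction on $l$, all members of $G$ compute the same scores and hold the same lists. We use the ranks to identify list elements with points in the domain of $g$. The grids and distances are invariant under this permutation of coordinates.

For $0\le l\le L$, every query after level $l$ is, on $G$, a mixture of two points within $\rho$-distance $\sum_{l'>l}h_{l'}\le h_l$ of $\mathcal S_l$. By (2), each of the two has $\Delta\le2\max_{\mathcal S_l}\Delta+2Bh_l^2$. They are at most $\operatorname{diam}\mathcal S_l+4h_l$ apart. By (3), the query costs at most
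$$C\Big(\max_{\mathcal S_l}\Delta+Bh_l^2+B(\operatorname{diam}\mathcal S_l)^2\Big).\tag{8}$$

**Step 2: Accurate levels.** For $1\le l\le L$, let $\mathcal A_l$ be the event that $B\le\lambda_l$ and that $|\hat c_a-c_a|\le\lambda_lh_l^2/(2d)$ for all $a\in G$ in all $J_l$ comparisons of level $l$. Apply Lemmas 7(1) and 9 with $q$ large in terms of $d$. Since $J_l\le CW_l$,
$$\mathbb P(\mathcal A_l^c)\le C_q(1+dJ_l)\lambda_l^{-q}\le CW_l^{-8}.\tag{9}$$
This bound does not require the other groups to behave well, because (1) holds surely.

On $\mathcal A_l$ we have $|c_a|\le B\le U$. So rounding adds at most $1/(2dU)\le h_l^2/(2d)$ to each error. By Lemma 10, the score of $z_i$ is then within $\lambda_lh_l^2$ of $g(z_i)-g(z_1)$.

Let $\tau$ be the first level $l$ at which $\mathcal A_l$ fails or the group's list collapses. Put $\tau=L+1$ if there is none. Let $x^*$ maximise $g$, and write $\mathcal N_l=\mathcal N(l,6\lambda_l)$.

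*Claim.* Suppose $1\le l\le\min\{\tau,L\}$ and $\mathcal A_l$ holds. Then, before any collapse, $\mathcal S_l$ contains a point within $\rho$-distance $h_l/2$ of $x^*$, and $\mathcal S_l\subseteq\mathcal N_l$. Also $\mathcal S_{l-1}\subseteq\mathcal N_{l-1}$.

We prove this by induction. The list $\mathcal S_{l-1}$ contains a point within $\rho$-distance $h_{l-1}/2=h_l$ of $x^*$; for $l=1$ this is a vertex of the cube. So some candidate $z$ has $\rho(z,x^*)\le h_l/2$. By (2), $\Delta(z)\le\lambda_lh_l^2/4$. Its score is therefore within $(2+\frac14)\lambda_lh_l^2$ of the highest, and it is kept. Every kept point has
$$\Delta\le(\tfrac14+3+2)\lambda_lh_l^2\le6\lambda_lh_l^2.$$
The last assertion of the claim is the induction hypothesis when $l\ge2$. When $l=1$ it holds because (2) gives $\Delta\le B\le\lambda_0$ everywhere.

Every query now falls under one of the cases in Steps 3 and 4.

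**Step 3: Comparisons at a level $l\le\min\{\tau,L\}$ where $\mathcal A_l$ holds.** By the claim and (8) at level $l-1$, each such query costs at most
$$C\lambda_l\big(h_l^2+\min\{\operatorname{diam}\mathcal N_{l-1},\,r_{l-1}\}^2\big).$$
By Theorem 3,
$$\mathbb E\min\{\operatorname{diam}\mathcal N_{l-1},r_{l-1}\}^2\le h_{l-1}^2+\int_{h_{l-1}}^{r_{l-1}}2r\,\frac{C\lambda_l^{d+1}h_l^2}{r^2}\,dr\le C\lambda_l^{d+1}h_l^2(1+\log W_l).$$
Since $1+\log W_l\le C\lambda_l$, the expected cost per query is at most $C\lambda_l^{d+3}h_l^2=CW_l^{\alpha/2}h_l^2$.

Level $l$ has $2J_ln_l$ such queries. Use $J_l\le CW_l^{1-\alpha}$, $h_l^{-2}=U/W_l$ and
$$\min\{1,r_l^2\}=\min\{1,W_l^3/U\}\le(W_l^3/U)^{\alpha/12}.$$
The total expected cost is at most
$$C\sum_{l=1}^LUW_l^{-\alpha/2}\big(\bar\eta^2+MW_l^{\alpha/4}U^{-\alpha/12}\big)\le C\big(\bar\eta^2U+MU^{1-\alpha/12}\big).$$

**Step 4: The remaining queries.** At most $T$ of them are charged. There are three cases.

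*(a) $\tau=l\le L$ and $\mathcal A_l$ fails.* We have $\max_{\mathcal S_{l-1}}\Delta\le6\lambda_{l-1}h_{l-1}^2$ if $l\ge2$, and $\max_{\mathcal S_0}\Delta\le B$. By (8), each query from level $l$ onwards costs at most $CBr_l^2=CBW_l^3/U$. By (9) and the Cauchy–Schwarz inequality, the expected total is at most
$$\frac{CT}U\sum_lW_l^3\,\mathbb E[B\mathbf 1_{\mathcal A_l^c}]\le\frac{CT}U\sum_lW_l^{-1}\le\frac{CT}U.$$

*(b) $\tau=l\le L$, $\mathcal A_l$ holds, and the list collapses.* By the claim, $|\mathcal N_l|>K_l$ or $\operatorname{diam}\mathcal N_l>r_l$. Since $(1-\alpha)(1+\frac1{2d})\ge1+\frac1{4d}$, Theorem 3 bounds the probability of this by
$$C\lambda_l^{d+1}\big(W_l^{-1-1/(4d)}+W_l^{-2}\big).$$
The collapsed list is a single point of $\mathcal N_l$. By (8), each later query costs at most $C\lambda_lh_l^2=C\lambda_lW_l/U$. As $\lambda_l^{d+2}\le W_l^{1/(12d)}$, the expected total is at most
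$$\frac{CT}U\sum_lW_l^{-1/(6d)}\le\frac{CT}U.$$

*(c) $\tau=L+1$.* The final point lies in $\mathcal N_L$, so it costs at most $6/U$ per round.

This proves (7).

**Step 5: Choice of $U$.** Since $4\le U\le U^*$, we have $T\ge M$ and $\bar\eta^2U\le T/U$. Since $(\frac12+\omega)(2-\frac\alpha{12})\le1$, we also have $MU^{1-\alpha/12}\le T/U$. Finally $U>U^*/4$, so (7) gives
$$\mathbb ER^G\le CT/U^*=C\sqrt{MT}\,\max\{\eta,(M/T)^\omega\}.$$
Every algorithm satisfies $\mathbb ER^G\le2T\,\mathbb EB\le CT$. This covers the case $U^*<4$ and gives the first term of the minimum in the theorem. Summing over the groups and dividing by $\sqrt M$ proves the theorem for a known horizon.

For an unknown horizon, each run ignores earlier data, so the bound applies to each run. The exponents $\frac12$ and $\frac12-\omega$ of the horizon are positive. The sum over the horizons $1,2,4,\dots$ is therefore geometric and changes only the constant. ∎

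### B.3 The Lower Bound: Proof of Theorem 5

Fix a group $G$. A learner that faces only its component $g$, with noise level $\bar\eta$, can simulate any algorithm for the additive problem by drawing the other components itself. It therefore suffices to show that every such learner has
$$\mathbb ER^G\ge c\min\{T,\ \bar\eta\sqrt T\}.\tag{10}$$
Summing (10) over the groups and dividing by $\sqrt M$ gives the theorem.

**A well-shaped sample path.** Let $\tilde g\sim\mathcal{GP}(0,\kappa)$ on $\mathcal Q=[-1,2]^k$. Let $x_c$ be the centre of $\mathcal Q$, and put $\psi=\kappa(\cdot,x_c)$. By Lemma 7(2), $x_c$ is the unique maximiser of $\psi$, and the Hessian there is negative definite.

Choose a ball about $x_c$, of radius at most $1/4$, on which $\psi$ is strongly concave. For small $\varepsilon>0$, any function within $\varepsilon$ of $\psi$ in $C^2(\mathcal Q)$ is uniformly strongly concave on this ball. Outside the ball it lies below its value at $x_c$ by a fixed amount. So its maximiser is in the ball, and it decays at least quadratically from the maximiser throughout $\mathcal Q$.

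Write $\tilde g=\zeta\psi+g^\perp$, where $\zeta=\tilde g(x_c)$ is independent of $g^\perp$. For a large constant $A$, the event
$$\mathcal H=\{\zeta\in[A,2A],\ \|g^\perp\|_{C^2(\mathcal Q)}\le\varepsilon A\}$$
has probability at least $c$. On $\mathcal H$, the function $\tilde g$ has a maximiser $x^\circ\in[\frac14,\frac34]^k$. Moreover, there are constants $c_1,C_1$ such that, for all $x\in\mathcal Q$,
$$\tilde g(x^\circ)-\tilde g(x)\ge c_1\|x-x^\circ\|_2^2,\qquad\|\nabla\tilde g(x)\|_2\le C_1\|x-x^\circ\|_2.\tag{11}$$

**Two translates.** Let $h>0$ satisfy $h^2=\min\{1/16,\ \bar\eta/(6C_1\sqrt T)\}$, and let $g_\pm(x)=\tilde g(x\pm he_1)$ on $[0,1]^k$. By stationarity, choosing the sign with a fair coin gives a sample from the prior.

Fix $\tilde g\in\mathcal H$. Both translates have maximum $\tilde g(x^\circ)$. For the two signs, let $\Delta_\pm$ be the gap functions, $P_\pm$ the laws of the history, and $R_\pm$ the expected regrets. By (11),
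$$(g_+(x)-g_-(x))^2\le\big(2hC_1(\|x+he_1-x^\circ\|_2+2h)\big)^2\le8C_1^2h^2\big(\Delta_+(x)/c_1+4h^2\big).$$
Suppose $R_+\le c_1h^2T/4$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_+\|P_-)=\frac1{2\bar\eta^2}\,\mathbb E_+\sum_{t\le T}(g_+(x_t)-g_-(x_t))^2\le\frac{17C_1^2h^4T}{\bar\eta^2}\le\frac12.$$
By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is at most $1/2$.

Let $V\in[0,1]$ be the fraction of rounds in which the first coordinate of the query is at least $x_1^\circ$. By (11), each such round costs at least $c_1h^2$ under $g_+$. Each of the other rounds costs at least $c_1h^2$ under $g_-$. Hence
$$R_++R_-\ge c_1h^2T\,(\mathbb E_+V+1-\mathbb E_-V)\ge c_1h^2T/2.$$
So $R_++R_-\ge c_1h^2T/4$ whether or not the supposition on $R_+$ holds. Averaging over the sign and over $\tilde g$ gives $\mathbb ER^G\ge\mathbb P(\mathcal H)\,c_1h^2T/8$, which is (10). ∎
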